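# Thompson Sampling versus Optimism for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Combinatorial Thompson Sampling with Beta priors (CTS-beta) for semi-bandits with $n$ independent arms. Perrault et al. (2020) showed that its regret has the optimal order up to a factor polylogarithmic in the action size, and they suggested that it should dominate the optimistic policy CUCB-KL. We settle this question for the constant in front of $\log T$. First, we prove a sharp regret bound with no dependence on the action size. For linear rewards, it implies that the constant of CTS-beta exceeds that of CUCB-KL by at most $2n$ on every instance, whatever the gaps. Second, we show that exact domination fails. The worst-case difference and the worst-case ratio of the two constants are both $\Theta(n)$, already for shortest paths with three edges. Finally, we show that the normalized regret of CTS-beta need not converge to a deterministic value, and that changing the Beta prior can change its leading constant by a factor $\Omega(\sqrt n)$.

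## 1 Introduction

In a stochastic multi-armed bandit (MAB), an agent repeatedly pulls one of $n$ arms and tries to earn nearly as much as the best arm would. For Bernoulli arms, Lai and Robbins (1985) identified the smallest constant $c$ for which a regret of $c\log T$ is achievable. Optimism attains it through KL-UCB (Garivier and Cappé, 2011), and so does Thompson sampling (Kaufmann et al., 2012; Agrawal and Goyal, 2013). To first order, the two principles are therefore tied in MAB.

In a combinatorial bandit with semi-bandit feedback (CMAB), the agent chooses a set of at most $m$ arms and observes each of them. Both principles extend to this setting at the cost of one call per round to an optimization oracle. CUCB (Chen et al., 2013; Kveton et al., 2015) and its kl version CUCB-KL give the oracle an upper confidence bound for each arm. CTS-beta (Wang and Chen, 2018) gives it a posterior sample for each arm.

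For independent arms, Perrault et al. (2020) proved that CTS-beta has regret $O(n\log^2(m)\log(T)/\Delta)$, where $\Delta$ is the minimal gap. This matches the bound for the computationally harder policy ESCB (Combes et al., 2015; Degenne and Perchet, 2016). In their experiments, CTS-beta also outperformed CUCB-KL. They concluded by suggesting that a kl concentration bound for sums of Beta variables would show that CTS-beta dominates CUCB-KL. Perrault et al. (2024) proved such a bound and applied it to disjoint actions, leaving general action spaces open.

Domination cannot hold at every horizon, because CTS-beta can have a transient regret exponential in $m$ (Zhang and Combes, 2021). What remains is the question of the leading term: *is the constant in front of $\log T$ always at least as small for CTS-beta as for CUCB-KL?* Bounds stated up to a multiplicative factor cannot decide this.

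**Table 1.** Constant in front of $\log T$ for linear rewards. The gaps $\Delta_i$ and the Lai–Robbins sum $c_{\rm LR}$ are defined in Section 2.

| Policy | Constant | Reference |
|---|---|---|
| CTS-beta | $O(\sqrt m\,n/\Delta)$ | Wang and Chen (2018) |
| CTS-beta | $O(\log^2(m)\,n/\Delta)$ | Perrault et al. (2020) |
| Boosted Gaussian CTS | $O(\log(m)\,n/\Delta)$ | Zhang and Combes (2024) |
| CTS-beta | $\le\min\{\sum_i 1/(2\Delta_i),\ c_{\rm LR}+2n\}$ | **Theorems 1 and 2** |
| CUCB-KL | $\ge c_{\rm LR}$ | **Theorem 2** |

**Further related work.** The improvement from $\log^2m$ to $\log m$ goes back to Perrault (2022). Liu et al. (2022) state an $m$-free order bound for an ESCB-type policy that needs a stronger oracle. Komiyama et al. (2015) prove that Thompson sampling is asymptotically optimal for $m$-sets.

The idea that Thompson sampling plays an action only while the information against it is below $\log t$ appears in Gopalan et al. (2014), for finitely supported priors. The corresponding constraints are those of Graves and Lai (1997). We combine this idea with fluid limits, a tool from queueing theory (Dai, 1995).

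Lattimore and Szepesvári (2017) show that optimism and Thompson sampling can both be suboptimal in linear bandits, because they neglect cheap informative actions. Our counterexample uses such an action to separate the two policies from each other. Honda and Takemura (2014) show that, for Gaussian arms of unknown variance, some priors give polynomial regret by starving the best arm. The dependence on the prior found here has a different cause, and the regret stays logarithmic.

### 1.1 Contributions

We first bound the regret of CTS-beta with a sharp, kl-dependent constant and no factor depending on $m$ (Theorem 1). This result covers nonlinear rewards.

We then answer the domination question for linear rewards. CTS-beta dominates CUCB on every instance. It dominates CUCB-KL up to a gap-free term $2n\log T$, and exactly for matroids and for small rewards (Theorem 2). In general the additive term is necessary, and CTS-beta can be worse than CUCB-KL by a factor of order $n$, which is the largest possible order (Theorem 3).

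Finally, we give an instance on which the early rounds decide forever which actions CTS-beta uses for exploration. Its regret constant is then random and depends on the prior (Theorem 4).

## 2 Model

The action space is a family $\mathcal A$ of subsets of $[n]$, each of size at most $m$, that together cover $[n]$. At round $t$, the agent plays $A_t\in\mathcal A$ and observes $X_{i,t}\sim\mathrm{Bernoulli}(\mu_i^*)$ for each $i\in A_t$. Outcomes are independent across arms and rounds. The expected reward is $r(A_t,\boldsymbol\mu^*)$ for a known function $r$, and $\mathrm{Oracle}(\boldsymbol\mu)$ returns a maximizer of $r(\cdot,\boldsymbol\mu)$. The reward is *linear* if $r(A,\boldsymbol\mu)=\sum_{i\in A}\mu_i$.

The following assumptions hold throughout.

**Assumption 1.** There is a constant $B$ such that $|r(A,\boldsymbol\mu)-r(A,\boldsymbol\mu')|\le B\sum_{i\in A}|\mu_i-\mu_i'|$ for all $A,\boldsymbol\mu,\boldsymbol\mu'$. On $(0,1)^n$, the function $r(A,\cdot)$ is strictly increasing in each coordinate $i\in A$.

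**Assumption 2.** We have $\boldsymbol\mu^*\in(0,1)^n$, and the optimal action $A^*$ is unique.

Let $r^*=r(A^*,\boldsymbol\mu^*)$ and $\Delta(A)=r^*-r(A,\boldsymbol\mu^*)$. Let $\Delta_{\min}$ be the smallest positive gap. For a policy $\pi$, define
$$\widehat R_T=\sum_{t\le T}\Delta(A_t),\qquad \overline c(\pi)=\limsup_{T\to\infty}\frac{\mathbb E\widehat R_T}{\log T},\qquad \underline c(\pi)=\liminf_{T\to\infty}\frac{\mathbb E\widehat R_T}{\log T}.$$

We write $N_{i,t}$ for the number of observations of arm $i$ in the first $t$ rounds, and $\bar\mu_{i,t}$ for their average. Let $I=[n]\setminus A^*$. For $i\in I$, we use the following quantities:

- $\Delta_i=\min_{A\ni i}\Delta(A)$ is the gap of arm $i$.
- $d_i(\varepsilon)=\mathrm{kl}(\mu_i^*,\mu_i^*+\varepsilon)$ is the Bernoulli divergence for $0\le\varepsilon<1-\mu_i^*$. We set $d_i(\varepsilon)=\infty$ for $\varepsilon\ge 1-\mu_i^*$.
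- $\sigma_i^2(\delta)=\sup_{0<\varepsilon\le\delta}\varepsilon^2/(2d_i(\varepsilon))$ is an effective variance. It is at most $1/4$ by Pinsker's inequality.

The *Lai–Robbins sum* of the instance is $c_{\rm LR}=\sum_{i\in I}\Delta_i/d_i(\Delta_i)$.

## 3 Regret bound for CTS-beta

> **Algorithm 1: CTS-beta** (Wang and Chen, 2018)
>
> Start with $a_i=b_i=1$ for every arm. At each round $t$:
> 1. Sample $\theta_{i,t}\sim\mathrm{Beta}(a_i,b_i)$ independently, and play $A_t=\mathrm{Oracle}(\boldsymbol\theta_t)$.
> 2. For each $i\in A_t$, add $X_{i,t}$ to $a_i$ and $1-X_{i,t}$ to $b_i$.

For independent outcomes in $[0,1]$, the policy first replaces each outcome by a Bernoulli variable with that mean. Our analysis of CTS-beta therefore covers this case too.

**Theorem 1.** *We have*
$$\overline c(\text{CTS-beta})\le\sum_{i\in I}\frac{2B^2\sigma_i^2(\Delta_i/B)}{\Delta_i}\le\sum_{i\in I}\frac{B^2}{2\Delta_i}.$$
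*The same bounds hold almost surely for $\limsup_T\widehat R_T/\log T$.*

The proof is in Appendix B. The next paragraphs discuss the constant and the method.

**Sharpness.** Take linear rewards and disjoint actions of size $j$. Suppose a suboptimal action has gap $\Delta$ and all its arms have mean $\mu$. The lower bound of Graves and Lai (1997) charges each of these arms $\varepsilon^2/(\Delta\,\mathrm{kl}(\mu,\mu+\varepsilon))$, where $\varepsilon=\Delta/j$. This equals the summand of Theorem 1 when $j=1$ and $\mu+\Delta\le1/2$. It tends to that summand when $\mu\ge1/2$ and $j\to\infty$.

**A logarithmic time scale.** For $A\ne A^*$ and $s\in[0,1]$, let
$$x_A^T(s)=\frac{|\{t\le T^s:A_t=A\}|}{\log T}.$$
A *fluid limit* of a trajectory is a pointwise limit $\mathbf x$ of $\mathbf x^T=(x_A^T)_{A\neq A^*}$ along some sequence $T\to\infty$.

Let $\mathcal E_A$ be the set of vectors $\boldsymbol\varepsilon$ supported on $A\setminus A^*$ such that $0\le\varepsilon_i<1-\mu_i^*$ and $r(A,\boldsymbol\mu^*+\boldsymbol\varepsilon)\ge r^*$. These are the alternatives that make $A$ competitive and cannot be detected by playing $A^*$. For an allocation $\mathbf y=(y_A)_{A\ne A^*}$, put
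$$\nu_i(\mathbf y)=\sum_{A\ni i}y_A,\qquad D(\mathbf y,\boldsymbol\varepsilon)=\sum_{i\in I}\nu_i(\mathbf y)\,d_i(\varepsilon_i).$$
Thus $D(\mathbf y,\boldsymbol\varepsilon)$ is the information that $\mathbf y$ collects against $\boldsymbol\varepsilon$.

**Proposition 1.** *The following holds almost surely for CTS-beta. Every sequence $T\to\infty$ has a subsequence along which $\mathbf x^T$ converges pointwise. Every fluid limit $\mathbf x$ is nondecreasing and Lipschitz, starts at $0$, and has two properties.*

*(F1) For all $s$, all $A\ne A^*$ and all $\boldsymbol\varepsilon\in\mathcal E_A$, we have $D(\mathbf x(s),\boldsymbol\varepsilon)\ge s$.*

*(F2) If $\mathbf v=\mathbf x'(s)$ exists at $s\in(0,1)$ and $v_A>0$, then some $\boldsymbol\varepsilon\in\mathcal E_A$ satisfies both $D(\mathbf x(s),\boldsymbol\varepsilon)=s$ and $D(\mathbf v,\boldsymbol\varepsilon)=1$.*

The proof is in Appendix A.

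**Why the action size disappears.** Earlier analyses use the fact that the *played* action is under-explored. This constrains the accumulated counters, and summing over their possible scales costs a power of $\log m$. Property (F1) adds that *every* action is sufficiently explored at *every* time. A played action therefore sits at a minimum of $s\mapsto D(\mathbf x(s),\boldsymbol\varepsilon)-s$, and we may differentiate there. The result is a constraint on the current rates of exploration, from which one use of Cauchy–Schwarz gives Theorem 1.

## 4 Comparison with CUCB-KL for linear rewards

Let $f\ge0$ be nondecreasing, with $f(t)\sim\log t$ and $\sum_te^{-f(t)}<\infty$. An example is $f(t)=\log t+4\log\log t$ for $t\geq 3$. CUCB-KL plays $\mathrm{Oracle}(\mathbf U_t)$, where
$$U_{i,t}=\max\{q\in[\bar\mu_{i,t-1},1]:N_{i,t-1}\,\mathrm{kl}(\bar\mu_{i,t-1},q)\le f(t)\}$$
and $U_{i,t}=1$ for an unobserved arm. CUCB first observes each arm once. It then uses the untruncated index $\bar\mu_{i,t-1}+\sqrt{\alpha f(t)/N_{i,t-1}}$, with any $\alpha\ge1/2$.

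**Theorem 2.** *For linear rewards, the following statements hold on every instance.*

*(a) $\overline c(\text{CTS-beta})\le c_{\rm LR}+2n$ and $c_{\rm LR}\le\underline c(\text{CUCB-KL})$.*

*(b) The term $2n$ can be dropped if $\mu_i^*+\Delta_i\le1/2$ for all $i\in I$, or if $\mathcal A$ is the set of bases of a matroid.*

*(c) $\overline c(\text{CTS-beta})\le17n\,\underline c(\text{CUCB-KL})$.*

*(d) $\overline c(\text{CTS-beta})\le\underline c(\text{CUCB})$.*

The proof is in Appendix C. For matroids, $c_{\rm LR}$ is the lower bound for all uniformly good policies (Talebi and Proutière, 2016). So (b) shows that CTS-beta is asymptotically optimal on every matroid.

### 4.1 A counterexample for the shortest path problem

Parts (a) and (c) are tight up to universal constants. In a shortest path problem the arms are edges, and we call $1-\mu_i^*$ the *cost* of edge $i$.

**Theorem 3.** *For every $n\ge7$, there is a shortest path instance with $n$ edges, in which every path has three edges, such that*
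$$\underline c(\text{CTS-beta})\ge\frac{n-6}{5}\,\overline c(\text{CUCB-KL})>0.$$
*There are also such instances with $n$ arbitrarily large and $\underline c(\text{CTS-beta})\ge\overline c(\text{CUCB-KL})+\gamma n$, for a universal constant $\gamma>0$.*

The proof is in Appendix D. In particular, CTS-beta can miss the optimal constant of an instance by a factor $\Omega(n)$ even when $m=3$.

**How exploiting independence can hurt.** The instance has one nearly optimal path and many poor paths, and all of them share an edge $u$. CUCB-KL ignores independence, so it plays the nearly optimal path three times as often as is needed to discard it. These extra observations of $u$ are cheap, and they rule out all the poor paths at once. CTS-beta stops playing the nearly optimal path as soon as it can. It must then rule out the poor paths one at a time.

## 5 A random regret constant

In MAB, the normalized regret of Thompson sampling obeys a law of large numbers (see Fan and Glynn, 2022). This is no longer true in CMAB.

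**Theorem 4.** *For every integer $L\ge5$, there is an instance with linear rewards and $n=4L+2$ arms that has the following properties.*

*(a) Under CTS-beta, each of the events*
$$\Big\{\limsup_T\frac{\widehat R_T}{\log T}\le2.3\sqrt L\Big\}\qquad\text{and}\qquad\Big\{\liminf_T\frac{\widehat R_T}{\log T}\ge1.4L\Big\}$$
*has positive probability.*

*(b) Let Algorithm 1 start from other positive integers $(a_i,b_i)$. One such choice gives $\overline c\le2.3\sqrt L$, and another gives $\underline c\ge1.4L$.*

The proof is in Appendix E. The instance has two families of suboptimal actions. Exploring either family collects strictly more information than is needed to discard the other, so the policy can settle on either one. The best action is identified in both cases, but at very different prices.

## 6 Conclusion and future work

CTS-beta loses no factor depending on $m$ in its leading term. It dominates CUCB-KL up to a gap-free term of order $n\log T$, and that term cannot be removed. Its exact constant cannot be given by a formula that ignores the prior.

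Our results are asymptotic and do not reduce the exponential transient of CTS-beta. They also use Assumption 2 and monotone rewards, which the order bound of Perrault et al. (2020) does not need. We do not know whether $\widehat R_T/\log T$ always converges, possibly to a random limit, or whether it can oscillate forever.

## A Proof of Proposition 1

In the appendices we write $\boldsymbol\mu$ for $\boldsymbol\mu^*$.

### A.1 Preliminary lemmas

By independence, we may draw in advance one i.i.d. sequence of observations for each arm, and reveal its next term whenever the arm is played. Let $\mathcal G$ be the $\sigma$-field generated by these sequences. Let $\mathbb P_t$ denote probability conditional on $\mathcal G$ and on all rounds before $t$.

Let $\hat\mu_{i,k}$ be the average of the first $k$ observations of arm $i$, with $\hat\mu_{i,0}=\mu_i$. Let $g_{i,k}$ be the corresponding posterior density. A $\mathrm{Binomial}(k,j/k)$ variable equals its mode $j$ with probability between $1/(k+1)$ and $1$. Hence
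$$e^{-k\,\mathrm{kl}(\hat\mu_{i,k},\theta)}\le g_{i,k}(\theta)\le(k+1)\,e^{-k\,\mathrm{kl}(\hat\mu_{i,k},\theta)}.\tag{1}$$

For $0<\eta<\min_i\min(\mu_i,1-\mu_i)$, define
$$p_{i,k}=\int_{\mu_i-\eta}^{\mu_i+\eta}g_{i,k},\qquad W_i=\sum_{k\ge0}\Big(\frac1{p_{i,k}}-1\Big).$$
Then $p_{i,k}\ge1/(1+W_i)$ for every $k$. By (1) and Pinsker's inequality,
$$|\hat\mu_{i,k}-\mu_i|<\eta/2\quad\Longrightarrow\quad1-p_{i,k}\le(k+1)e^{-k\eta^2/2}.\tag{2}$$

Lemmas 1 and 2 are versions of estimates in Wang and Chen (2018) and Perrault et al. (2020). We include short proofs.

**Lemma 1.** *$\mathbb EW_i<\infty$.*

*Proof.* Each summand takes finitely many values, so only large $k$ matter. By (2), the events $|\hat\mu_{i,k}-\mu_i|<\eta/2$ contribute a convergent series.

Let $\ell_y(\theta)$ be the likelihood of $y\in\{0,1\}^k$. Suppose the average of $y$ is at least $\mu_i+\eta/2$, and let $\theta\in[\mu_i+\eta/4,\mu_i+\eta/2]$. The log-likelihood ratio is increasing in the average, so
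$$\log\big(\ell_y(\theta)/\ell_y(\mu_i)\big)\ge k\,\mathrm{kl}(\theta,\mu_i)\ge k\eta^2/8.$$
Since $p_{i,k}=\int_{\mu_i-\eta}^{\mu_i+\eta}\ell_y\big/\int_0^1\ell_y$, it follows that
$$\frac{\ell_y(\mu_i)}{p_{i,k}}\le\frac4\eta\,e^{-k\eta^2/8}\int_0^1\ell_y.$$
The same holds when the average is at most $\mu_i-\eta/2$. As $\sum_y\ell_y=1$, these $y$ contribute at most $(4/\eta)e^{-k\eta^2/8}$ to $\mathbb E[1/p_{i,k}]$. This is summable. ∎

**Lemma 2.** *Almost surely, $\theta_{i,t}\to\mu_i$ for every $i\in A^*$. Moreover, there are a constant $C$ and an integrable variable $Z$ such that*
$$|\{t\le T:A_t\ne A^*\}|\le C\log T+Z\qquad\text{for all }T.\tag{3}$$

*Proof.* Take any $\eta$ as above with $\eta<\Delta_{\min}/(2Bm)$. Say that arm $i$ *deviates* at round $t$ if $|\theta_{i,t}-\mu_i|>\eta$. By Assumption 1, if $A_t\ne A^*$ then some arm of $A_t\cup A^*$ deviates.

Fix $i\in A^*$. When $N_{i,t-1}=k$, we have
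$$\mathbb P_t(A_t=A^*)\ge p_{i,k}\prod_{j\ne i}(1+W_j)^{-1}.$$
Playing $A^*$ increments the counter of $i$. Given $\mathcal G$, the expected number of rounds with $N_{i,t-1}=k$ is therefore at most the inverse of this bound. In each such round, arm $i$ deviates with probability $1-p_{i,k}$. Summing over $k$, the expected total number of deviations of $i$ is at most $\mathbb E[W_i\prod_{j\ne i}(1+W_j)]$. This is finite by independence and Lemma 1. Since $\eta$ can be arbitrarily small, the first claim follows.

For (3), it remains to count, for each arm $i$, the rounds in which $i$ is played and deviates.

- At most $1+6\eta^{-2}\log T$ of those up to $T$ have $N_{i,t-1}\le6\eta^{-2}\log t$.
- At most $|\{k:|\hat\mu_{i,k}-\mu_i|\ge\eta/2\}|$ have an empirical error of at least $\eta/2$. This number is integrable by Hoeffding's inequality.
- In any other round, (2) bounds the probability of a deviation by $t\cdot t^{-3}$, which is summable. ∎

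By (3), the variables $\widehat R_T/\log T$, $T\geq3$, have a common integrable bound. Fatou's lemma thus applies in both directions:
$$\mathbb E\Big[\liminf_T\frac{\widehat R_T}{\log T}\Big]\le\underline c\le\overline c\le\mathbb E\Big[\limsup_T\frac{\widehat R_T}{\log T}\Big].\tag{4}$$
Also by (3), $N_{i,t}=O(\log t)$ almost surely for every $i\in I$.

**Lemma 3.** *The following holds almost surely. Let $A\ne A^*$, $u\geq 0$ and $\nu_i>0$ for $i\in A\setminus A^*$. Suppose that sequences $t_l\to\infty$ and $\lambda_l\to\infty$ satisfy*
$$\log t_l\le u\lambda_l,\qquad r(A,\boldsymbol\theta_{t_l})\ge r(A^*,\boldsymbol\theta_{t_l}),\qquad\liminf_l\frac{N_{i,t_l-1}}{\lambda_l}\ge\nu_i\quad(i\in A\setminus A^*).$$
*Then some $\boldsymbol\varepsilon\in\mathcal E_A$ satisfies $\sum_{i\in A\setminus A^*}\nu_id_i(\varepsilon_i)\le u$. For linear rewards, this also holds for sets $A\notin\mathcal A$.*

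*Proof.* Consider the event
$$\sum_{i\in I}\Big[N_{i,t-1}\,\mathrm{kl}(\bar\mu_{i,t-1},\theta_{i,t})-\log(N_{i,t-1}+1)\Big]\ge\log(t\log^2t).$$
By (1), the joint density of $(\theta_{i,t})_{i\in I}$ is at most $1/(t\log^2t)$ on this event. The cube has volume one, so the same bound holds for its probability. By Borel–Cantelli and $N_{i,t}=O(\log t)$, almost surely
$$\sum_{i\in I}N_{i,t-1}\,\mathrm{kl}(\bar\mu_{i,t-1},\theta_{i,t})\le(1+o(1))\log t.$$

Pass to a subsequence along which $\boldsymbol\theta_{t_l}\to\boldsymbol\theta$. By Lemma 2, $\boldsymbol\theta$ agrees with $\boldsymbol\mu$ on $A^*$, so $r(A,\boldsymbol\theta)\ge r^*$. For $i\in A\setminus A^*$, the counters diverge, so $\bar\mu_{i,t_l-1}\to\mu_i$. Lower semicontinuity of kl gives
$$\sum_{i\in A\setminus A^*}\nu_i\,\mathrm{kl}(\mu_i,\theta_i)\le u.$$
In particular, these $\theta_i$ lie in $(0,1)$. Take $\varepsilon_i=(\theta_i-\mu_i)^+$ on $A\setminus A^*$ and use the monotonicity of $r$. ∎

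**Lemma 4.** *Almost surely, for all $A\ne A^*$ and all $\boldsymbol\varepsilon\in\mathcal E_A$,*
$$\liminf_T\frac1{\log T}\sum_{i\in I}N_{i,T}\,d_i(\varepsilon_i)\ge1.$$

*Proof.* Let $S_T=\sum_{t\le T}\mathbb P_t(A_t\ne A^*)$. By Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, §12.15), almost surely on $\{S_T\to\infty\}$, the left side of (3) is asymptotic to $S_T$. Hence $S_T=O(\log T)$ almost surely. Fix a trajectory on which this and (3) hold, all $\hat\mu_{i,k}$ converge to $\mu_i$, and all $W_i$ are finite for rational $\eta$.

Suppose that $\sum_{i\in I}N_{i,T}d_i(\varepsilon_i)\le(1-3\gamma)\log T$ along a sequence $T\to\infty$, for some $\gamma>0$. The set $A\setminus A^*$ is nonempty because $\mathcal E_A$ is. Slightly increasing one coordinate of $\boldsymbol\varepsilon$ in this set makes $A$ strictly better than $A^*$.

Since $N_{i,T}=O(\log T)$ on $I$, continuity now gives closed intervals $J_i\subset(0,1)$, of a common rational radius $\eta>0$, with three properties:

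- $J_i$ is centered at $\mu_i$ for $i\in A^*$.
- $r(A,\cdot)>r(A^*,\cdot)$ on $\prod_iJ_i$.
- $\sum_{i\in I}N_{i,T}\max_{J_i}\mathrm{kl}(\mu_i,\cdot)\le(1-2\gamma)\log T$ for large $T$ in the sequence.

For $i\in A^*$, the posterior mass of $J_i$ is always at least $1/(1+W_i)$. For $i\in I$, by (1) and $\hat\mu_{i,k}\to\mu_i$, its mass after $k$ observations is at least
$$2\eta\exp\Big(-k\max_{J_i}\mathrm{kl}(\mu_i,\cdot)-o(k)\Big).$$
The error term is $o(\log T)$ uniformly over $k\le N_{i,T}$. Thus, for large $T$ in the sequence, $\mathbb P_t(A_t\ne A^*)\ge T^{-1+\gamma}$ for every $t\le T$. Then $S_T\ge T^\gamma$, a contradiction. ∎

### A.2 Main proof

We work on the almost sure event of Lemmas 2–4.

**Step 1: compactness and (F1).** The functions $x_A^T$ are nondecreasing, and they are uniformly bounded by (3). Helly's selection theorem gives convergent subsequences. Any limit has $\mathbf x(0)=0$. Property (F1) is Lemma 4 at time $\lfloor T^s\rfloor$.

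**Step 2: Lipschitz continuity.** Let $s<u$, and suppose $z=x_A(u)-x_A(s)>0$. Along the subsequence, let $t$ be the last round up to $T^u$ at which $A$ is played. Then $t\to\infty$. For $i\in A\setminus A^*$, the counter $N_{i,t-1}$ includes all observations of $i$ up to $T^s$, and all but one of the plays of $A$ in $(T^s,T^u]$.

Apply Lemma 3 with $\lambda=\log T$ and $\nu_i=\nu_i(\mathbf x(s))+z$. It gives $\boldsymbol\varepsilon\in\mathcal E_A$ with
$$D(\mathbf x(s),\boldsymbol\varepsilon)+z\sum_id_i(\varepsilon_i)\le u.$$
The first term is at least $s$ by (F1). Also $B\sum_i\varepsilon_i\ge\Delta_{\min}$, so Pinsker's inequality gives $\sum_id_i(\varepsilon_i)\ge2\Delta_{\min}^2/(B^2m)$. Hence $z\le(u-s)B^2m/(2\Delta_{\min}^2)$.

**Step 3: (F2).** Suppose $\mathbf v=\mathbf x'(s)$ exists and $v_A>0$. Then $x_A(s)>x_A(s')$ for all $s'<s$. So the last play of $A$ up to $T^s$ occurs at a round $t=T^{s-o(1)}$. By continuity of $\mathbf x$, we have $N_{i,t-1}/\log T\to\nu_i(\mathbf x(s))>0$ for $i\in A\setminus A^*$.

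Lemma 3 gives $\boldsymbol\varepsilon\in\mathcal E_A$ with $D(\mathbf x(s),\boldsymbol\varepsilon)\le s$. By (F1), the function $s'\mapsto D(\mathbf x(s'),\boldsymbol\varepsilon)-s'$ is nonnegative. It therefore vanishes at the interior point $s$, and so does its derivative. Since $D$ is linear in its first argument, this gives $D(\mathbf v,\boldsymbol\varepsilon)=1$. ∎

## B Proof of Theorem 1

The next lemma turns a bound on exploration rates into a regret bound.

**Lemma 5.** *Let $\gamma_i\ge0$, $i\in I$, be constants. Suppose that, whenever $\mathbf v$ and $A$ are as in (F2),*
$$\Delta(A)\le\sum_{i\in A\setminus A^*}\frac{\gamma_i}{\nu_i(\mathbf v)}.$$
*Then $\limsup_T\widehat R_T/\log T\le\sum_{i\in I}\gamma_i$ almost surely, and $\overline c(\text{CTS-beta})\le\sum_{i\in I}\gamma_i$.*

*Proof.* Multiply by $v_A$ and sum over the actions with $v_A>0$. This gives $\sum_Av_A\Delta(A)\le\sum_i\gamma_i$ for almost every $s$. Fluid limits are Lipschitz, so integration gives $\sum_Ax_A(1)\Delta(A)\le\sum_i\gamma_i$. By Proposition 1, every limit point of $\widehat R_T/\log T$ has the form $\sum_Ax_A(1)\Delta(A)$. We conclude with (4). ∎

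Since $d_i$ is convex and $d_i(0)=0$, we have $d_i(\lambda\varepsilon)\le\lambda d_i(\varepsilon)$ for $\lambda\in(0,1]$. It follows that
$$\delta\mapsto\delta/d_i(\delta)\quad\text{and}\quad\delta\mapsto\sigma_i^2(\delta)/\delta\quad\text{are nonincreasing.}\tag{5}$$

Let $\mathbf v$, $A$ and $\boldsymbol\varepsilon$ be as in (F2), and put $\delta=\Delta(A)/B$. Assumption 1 gives $\sum_i\varepsilon_i\ge\delta$. Scale $\boldsymbol\varepsilon$ down so that $\sum_i\varepsilon_i=\delta$. We still have $D(\mathbf v,\boldsymbol\varepsilon)\le1$, and now every $\varepsilon_i\le\delta$. By Cauchy–Schwarz,
$$\delta^2\le D(\mathbf v,\boldsymbol\varepsilon)\sum_{i:\,\varepsilon_i>0}\frac{\varepsilon_i^2}{\nu_i(\mathbf v)\,d_i(\varepsilon_i)}\le\sum_{i\in A\setminus A^*}\frac{2\sigma_i^2(\delta)}{\nu_i(\mathbf v)}.$$
Multiply by $B/\delta$, and use (5) with $\delta\ge\Delta_i/B$. This gives the hypothesis of Lemma 5 with $\gamma_i=2B^2\sigma_i^2(\Delta_i/B)/\Delta_i$. ∎

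## C Proof of Theorem 2

### C.1 A lower bound for optimistic policies

Write $h_i=1-\mu_i$. Almost surely, along any sequence of rounds tending to infinity, the index of CUCB-KL satisfies
$$\frac{N_{i,t-1}}{\log t}\to\nu\in[0,\infty]\quad\Longrightarrow\quad U_{i,t}\to\mu_i+\delta_i(\nu).\tag{6}$$
Here $\delta_i(0)=h_i$ and $\delta_i(\infty)=0$. For other $\nu$, $\delta_i(\nu)$ is the positive solution of $\nu\,\mathrm{kl}(\mu_i,\mu_i+\delta)=1$. For $\nu>0$, (6) follows from the law of large numbers. For $\nu=0$, it follows from the bound $\mathrm{kl}(p,q)\le-\log(1-q)$, valid for $q\ge p$.

Let $\mathcal D$ be the set of $\boldsymbol\delta\in\prod_{i\in I}(0,h_i]$ such that $\sum_{i\in A\setminus A^*}\delta_i\le\Delta(A)$ for all $A\in\mathcal A$. Put $F(\boldsymbol\delta)=\sum_{i\in I}\delta_i/d_i(\delta_i)$.

**Lemma 6.** *We have $\underline c(\text{CUCB-KL})\ge\inf_{\mathcal D}F\ge c_{\rm LR}$ and $\underline c(\text{CUCB})\ge\sum_{i\in I}\alpha/\Delta_i$.*

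*Proof.* By Fatou's lemma, it is enough to bound $\liminf_T\widehat R_T/\log T$ from below on trajectories where it is finite. Take a sequence $T$ attaining this lower limit. Let $t$ be the last round up to $T$ at which $A^*$ is played. Then $t=T-O(\log T)$, and the indices of the arms of $A^*$ at round $t$ tend to their means.

Along a subsequence, the number of plays of each $A\ne A^*$ before $t$, divided by $\log t$, tends to some $y_A$. Put $\delta_i=\delta_i(\nu_i(\mathbf y))$. The oracle returns $A^*$ at round $t$, so (6) gives $\boldsymbol\delta\in\mathcal D$. The lower limit is therefore at least
$$\sum_Ay_A\Delta(A)\ge\sum_{i\in I}\nu_i(\mathbf y)\,\delta_i=F(\boldsymbol\delta).$$
Every $\boldsymbol\delta\in\mathcal D$ has $\delta_i\le\Delta_i$. So $F(\boldsymbol\delta)\ge c_{\rm LR}$ by (5).

For CUCB, the same argument applies with $\delta_i=\sqrt{\alpha/\nu_i(\mathbf y)}$. The constraints force $\delta_i\le\Delta_i<\infty$, and $\nu_i(\mathbf y)\delta_i=\alpha/\delta_i\ge\alpha/\Delta_i$. ∎

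### C.2 Main proof

Here $B=1$. Part (d) follows at once from Theorem 1 and Lemma 6.

**Part (a).** Let $V(p)=p(1-p)$. For $0<\varepsilon<h_i$,
$$\frac{2d_i(\varepsilon)}{\varepsilon^2}=\int_0^1\frac{2s\,ds}{V(\mu_i+s\varepsilon)}.\tag{7}$$
So $\varepsilon^2/(2d_i(\varepsilon))$ lies between the minimum and the maximum of $V$ on $[\mu_i,\mu_i+\varepsilon]$.

If $\Delta_i<h_i$, then $\sigma_i^2(\Delta_i)\le\Delta_i^2/(2d_i(\Delta_i))+\Delta_i$, because $V$ is $1$-Lipschitz. If $\Delta_i\ge h_i$, then $\sigma_i^2(\Delta_i)\le\max_{[\mu_i,1]}V\le h_i\le\Delta_i$. In both cases,
$$\frac{2\sigma_i^2(\Delta_i)}{\Delta_i}\le\frac{\Delta_i}{d_i(\Delta_i)}+2.$$
We conclude with Theorem 1 and Lemma 6.

**Part (b).** If $\mu_i+\Delta_i\le1/2$, the right side of (7) is nonincreasing on $(0,\Delta_i]$. The supremum defining $\sigma_i^2(\Delta_i)$ is then attained at $\Delta_i$. When this holds for all $i\in I$, the bound of Theorem 1 equals $c_{\rm LR}$.

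Now let $\mathcal A$ be the set of bases of a matroid. For every basis $A$, there is a bijection $\phi:A\setminus A^*\to A^*\setminus A$ such that each $A^*\cup\{i\}\setminus\{\phi(i)\}$ is a basis (Brualdi, 1969). Hence
$$\Delta(A)=\sum_{i\in A\setminus A^*}(\mu_{\phi(i)}-\mu_i)\ge\sum_{i\in A\setminus A^*}\Delta_i.$$
In particular, a basis attaining $\Delta_i$ has $i$ as its only arm outside $A^*$. So (F1) gives $\nu_i(\mathbf x(s))d_i(\Delta_i)\ge s$ whenever $\Delta_i<h_i$.

Let $\mathbf v$, $A$ and $\boldsymbol\varepsilon$ be as in (F2). Since $\sum_j\varepsilon_j\ge\Delta(A)$, some $i\in A\setminus A^*$ has $\varepsilon_i\ge\Delta_i$. This arm alone contributes at least $s$ to $D(\mathbf x(s),\boldsymbol\varepsilon)=s$. All $\nu_j(\mathbf x(s))$ with $j\in A\setminus A^*$ are positive, so $\varepsilon_i=\Delta_i$ and the other coordinates vanish. Thus $\Delta(A)=\Delta_i$ and $\nu_i(\mathbf v)d_i(\Delta_i)=1$. Lemma 5 applies with $\gamma_i=\Delta_i/d_i(\Delta_i)$.

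**Part (c).** Fix $\boldsymbol\delta\in\mathcal D$ and write $F=F(\boldsymbol\delta)$. By Lemma 6, it is enough to show that $\overline c(\text{CTS-beta})\le17nF$.

If $F\ge1/8$, this follows from (a), since $c_{\rm LR}\leq F$. If $F=0$, then $\delta_i=h_i$ for all $i\in I$. Every $\mathcal E_A$ is then empty, and all fluid limits vanish by (F2).

Suppose $0<F<1/8$. The definition of kl gives, for $q\in(0,1)$,
$$h_i\big(\log(1/q)-1\big)\le d_i\big((1-q)h_i\big)\le h_i\log(1/q).\tag{8}$$
Write $\delta_i=(1-q_i)h_i$. If $q_i>0$, then $F\ge(1-q_i)/\log(1/q_i)\ge q_i$. Hence $q_i\le1/2$, and then $q_i\le q:=e^{-1/(2F)}$.

Let $\mathbf v$, $A$ and $\boldsymbol\varepsilon$ be as in (F2), and put $H=\sum_{i\in A\setminus A^*}h_i$. Then
$$H\ge\sum_i\varepsilon_i\ge\Delta(A)\ge(1-q)H.$$
By Markov's inequality, the arms of $A\setminus A^*$ with $\varepsilon_i\ge(1-2q)h_i$ account for at least half of $H$. For each such arm, (8) gives
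$$d_i(\varepsilon_i)\ge h_i\Big(\frac1{2F}-\log2-1\Big)\ge\frac{h_i}{4F}.$$
Since $\nu_i(\mathbf v)d_i(\varepsilon_i)\le1$, these arms satisfy $h_i\le4F/\nu_i(\mathbf v)$. So $\Delta(A)\le H\le\sum_{i\in A\setminus A^*}8F/\nu_i(\mathbf v)$. Lemma 5 gives $\overline c(\text{CTS-beta})\le8nF$. ∎

## D Proof of Theorem 3

Let $J=n-6$, $a=1/(20J)$ and $0<\rho<a/3$. The directed graph has source $\mathsf s$, sink $\mathsf t$, and the following edges.

| Edge | Endpoints | Cost |
|---|---|---|
| $e_1$ | $\mathsf s\to1$ | $\rho$ |
| $e_2$ | $1\to2$ | $\rho$ |
| $e_3$ | $2\to\mathsf t$ | $7\rho$ |
| $u$ | $\mathsf s\to3$ | $a$ |
| $w$ | $3\to4$ | $a$ |
| $w'$ | $4\to\mathsf t$ | $a$ |
| $z_1,\dots,z_J$ | $3\to2$ | $1/2$ each |

The paths are $A^*=\{e_1,e_2,e_3\}$, $P=\{u,w,w'\}$ and $Q_j=\{u,z_j,e_3\}$. The reward of a path is $3$ minus its cost. The optimal cost is $9\rho$, and the gaps satisfy $0<\Delta(P)\le3a$ and $\Delta(Q_j)\ge1/2$.

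Since $\mathrm{kl}(1-p,1-q)=\mathrm{kl}(p,q)$, we may compute divergences with costs. Put $\nu^*=1/\mathrm{kl}(a,3\rho)$.

**Step 1: CUCB-KL satisfies (3), and hence (4).** Let $\eta=\Delta_{\min}/(3m)$. If $U_{i,t}<\mu_i-\eta$, then for some $k\ge1$ we have $\hat\mu_{i,k}<\mu_i-\eta$ and
$$k\,\mathrm{kl}(\hat\mu_{i,k},\mu_i)\ge k\,\mathrm{kl}(\hat\mu_{i,k},\mu_i-\eta)+2k\eta^2\ge f(t)+2k\eta^2.$$
By Chernoff's bound, this has probability at most $e^{-f(t)-2k\eta^2}$, which is summable over $k$ and $t$.

In any other round with $A_t\ne A^*$, some $i\in A_t$ has $U_{i,t}\ge\mu_i+2\eta$. Then either $\bar\mu_{i,t-1}\ge\mu_i+\eta$ or $N_{i,t-1}\le f(t)/(2\eta^2)$. The first case occurs an integrable number of times. The second occurs at most $n(1+f(T)/(2\eta^2))$ times up to $T$.

**Step 2: upper bound for CUCB-KL.** We argue almost surely. Call $1-U_{i,t}$ the optimistic cost of edge $i$. By Step 1 and (6), the optimistic costs of $e_1,e_2,e_3$ tend to their true costs.

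When $A^*$ is played, the optimistic cost of $P$ is at least $9\rho-o(1)$. So one of its edges has optimistic cost at least $3\rho-o(1)$. By (6), the counter of that edge is at least $(\nu^*-o(1))\log t$. Among the three edges of $P$, the edge $u$ has the largest counter. Moreover, $A^*$ is played during $[t/2,t]$ for all large $t$. Therefore
$$N_{u,t-1}\ge(\nu^*-o(1))\log t\qquad\text{as }t\to\infty.$$
By (6), the optimistic cost of each $Q_j$ is then at least $3\rho+7\rho-o(1)$, which eventually exceeds that of $A^*$. So each $Q_j$ is played only finitely often.

When $P$ is played, one of its edges has optimistic cost at most $3\rho+o(1)$. The counter of that edge is at most $(\nu^*+o(1))\log t$, and it bounds the number of earlier plays of $P$. With (4), we get
$$\overline c(\text{CUCB-KL})\le3a\nu^*.\tag{9}$$

**Step 3: lower bound for CTS-beta.** Let $\mathbf x$ be a fluid limit. Every $\boldsymbol\varepsilon\in\mathcal E_P$ lowers the cost of $P$ to at most $9\rho$. By convexity, $\sum_id_i(\varepsilon_i)\ge3\,\mathrm{kl}(a,3\rho)$. So (F2) gives $x_P'\le\nu^*/3$ almost everywhere, and $x_P(1)\le\nu^*/3$.

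Lowering the costs of $u$ and $z_j$ to $\rho$ defines an element of $\mathcal E_{Q_j}$. With $X=\sum_jx_{Q_j}(1)$, property (F1) gives
$$\big(x_P(1)+X\big)\,\mathrm{kl}(a,\rho)+x_{Q_j}(1)\,\mathrm{kl}(1/2,\rho)\ge1.$$
We average over $j$, solve for $X$, and use $\Delta(Q_j)\ge1/2$ and (4). This yields
$$\underline c(\text{CTS-beta})\ge\frac12\cdot\frac{1-\nu^*\,\mathrm{kl}(a,\rho)/3}{\mathrm{kl}(a,\rho)+\mathrm{kl}(1/2,\rho)/J}.\tag{10}$$

**Step 4: conclusion.** Let $\rho\to0$ with $J$ fixed, and put $\Lambda=\log(1/\rho)$. For fixed $p\in(0,1)$, both $\mathrm{kl}(p,\rho)$ and $\mathrm{kl}(p,3\rho)$ are asymptotic to $p\Lambda$. The right sides of (9) and (10) are therefore asymptotic to $3/\Lambda$ and $20J/(33\Lambda)$. The ratio of the second to the first tends to $20J/99>J/5$. This proves the first claim for small $\rho$. Positivity follows from (10) and Theorem 2(c).

For the second claim, fix $J=10$ and such a $\rho$. Attach to the path $A^*$ a number $M$ of disjoint copies of the vertices $3,4$ and their incident edges. Then $n=13M+3$. Steps 2 and 3 apply to each copy separately, so the right sides of (9) and (10) are both multiplied by $M$. Their difference is $M$ times a positive universal constant. ∎

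## E Proof of Theorem 4

**Step 1: the instance.** Let $\kappa=-\log0.65\approx0.4308$ and
$$d_w(\varepsilon)=\mathrm{kl}(1/2,1/2+\varepsilon)=-\tfrac12\log(1-4\varepsilon^2).$$
Define $\tau>0$ by $L\,d_w(\tau)=\kappa$. Since $5d_w(0.2)>\kappa$, we have $\tau<0.2$. Pinsker's inequality gives $\tau\le\sqrt{\kappa/(2L)}$.

For a small $\zeta>0$, the arms are:

- $w_{k,l}$ for $k\in\{1,2\}$ and $l\in[L]$, of mean $1/2$;
- $u_l$ for $l\in[L]$, of mean $\zeta$;
- a set $O$ of two arms, of mean $(1.6+\zeta)/2$;
- a set $O'$ of $L$ arms, of mean $1/2+\zeta+\tau$.

The actions are $A^*=O\cup O'$ and
$$P_k=O\cup\{w_{k,l},u_l:l\in[L]\}\quad(k=1,2),\qquad Q_l=O'\cup\{w_{1,l},w_{2,l},u_l\}\quad(l\in[L]).$$
Their gaps are $\Delta(P_k)=L\tau$ and $\Delta(Q_l)=0.6$.

Let $d_u(e)=\mathrm{kl}(\zeta,\zeta+e)$, and define
$$\varphi(\beta)=\min_{0\le e\le0.6}\big[2d_w(0.3-e/2)+\beta d_u(e)\big],\qquad\psi=L\min_{0\le e\le\tau}\big[d_w(\tau-e)+d_u(e)\big].$$
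By convexity and symmetry, $\psi$ is the minimum of $\sum_id_i(\varepsilon_i)$ over $\mathcal E_{P_k}$. Likewise, $\varphi(\beta)$ is the minimum over $\mathcal E_{Q_l}$ when the term of $u_l$ has weight $\beta$.

As $\zeta\to0$, $d_u(e)\to-\log(1-e)$ uniformly on $[0,0.6]$. In this limit, both bracketed functions are convex in $e$. Their right derivatives at $0$ are $\beta-15/8$ and $1-4\tau/(1-4\tau^2)>0$, respectively. Hence $\varphi(2)\to-\log0.64>0.446$ and $\psi\to\kappa$. Taking $e=0.1$ shows that the limit of $\varphi(1)$ is at most $-\log0.675<0.394$. We can therefore fix $\zeta$ so that
$$\varphi(1)<0.4,\qquad\psi>0.42,\qquad\varphi(2)>\kappa.\tag{11}$$

**Step 2: the run restricted to $\{A^*,P_1,P_2\}$.** Run CTS-beta with this smaller action space. Raising each $w_{k,l}$, $l\in[L]$, by $\tau$ defines an element of $\mathcal E_{P_k}$. So (F1) gives $x_{P_k}(1)\ge1/\kappa$ for every fluid limit. Almost surely, the lower limit of $N_{i,t}/\log t$ is thus at least $1/\kappa$ for each $w$-arm and at least $2/\kappa$ for each $u$-arm.

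Suppose $r(Q_l,\boldsymbol\theta_t)\ge r(A^*,\boldsymbol\theta_t)$ infinitely often. Lemma 3, with $\lambda=\log t$, then gives $\varphi(2)/\kappa\le1$, contradicting (11). So this happens only finitely often.

By (F2), $x_{P_k}'\le1/\psi$ almost everywhere. Hence, almost surely,
$$\limsup_T\frac{\widehat R_T}{\log T}\le\frac{2L\tau}{\psi}\le\frac{\sqrt{2\kappa L}}{0.42}\le2.25\sqrt L.\tag{12}$$

**Step 3: the run restricted to $\{A^*,Q_1,\dots,Q_L\}$.** The sets $Q_l\setminus A^*$ are disjoint, so (F1) gives $x_{Q_l}(1)\ge1/\varphi(1)\ge2.5$. Almost surely, every arm of $I$ therefore has $\liminf_tN_{i,t}/\log t\ge2.5$, and
$$\liminf_T\frac{\widehat R_T}{\log T}\ge1.5L.\tag{13}$$
If $r(P_k,\boldsymbol\theta_t)\ge r(A^*,\boldsymbol\theta_t)$ infinitely often, Lemma 3 gives $2.5\psi\le1$, contradicting (11). So this also happens only finitely often.

**Step 4: the full action space.** Fix either restricted run and a number $\gamma\in(0,1)$. Let $E_{t_0}$ be the event that, after round $t_0$, every excluded action always has a smaller sampled reward than $A^*$. By Step 2 or Step 3, $\mathbb P(E_{t_0})\ge1-\gamma$ for some $t_0$.

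There are finitely many histories of actions and binary observations of length $t_0$. So some history $\mathsf h$ of positive probability satisfies $\mathbb P(E_{t_0}\mid\mathsf h)\ge1-\gamma$.

The history $\mathsf h$ also has positive probability in the unrestricted run. Indeed, no action contains another, so each action is the unique maximizer near its incidence vector. All posterior densities are positive on $(0,1)$, and every binary observation has positive probability.

Given $\mathsf h$, couple the restricted and unrestricted runs by using the same samples and outcomes. Ties have probability zero, so on $E_{t_0}$ the two runs play the same actions forever. Given $\mathsf h$, the unrestricted run therefore satisfies (12), or respectively (13), with probability at least $1-\gamma$. This proves (a).

For (b), initialize Algorithm 1 with the posterior after $\mathsf h$. The resulting process is the unrestricted run conditioned on $\mathsf h$ and shifted by $t_0$ rounds. Conditioning on an event of positive probability preserves (3), (4) and the almost sure bound of Theorem 1. The two choices of $\mathsf h$ thus give, respectively,
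$$\overline c\le2.25\sqrt L+\gamma\sum_{i\in I}\frac1{2\Delta_i}\qquad\text{and}\qquad\underline c\ge1.5(1-\gamma)L.$$
Taking $\gamma$ small enough completes the proof. ∎
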